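# Optimal Treatment Allocation in Sequential Network Games with Low Take-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner assigns treatments to agents in a sequential network game and evaluates welfare at the stationary distribution of their choices. Kitagawa and Wang (2023) approach this problem through a mean field approximation and greedy search, assuming weak interactions. We solve it under different conditions: choices are strategic complements, treatments raise payoffs and complementarities supermodularly, and non-adoption remains risk dominant when everyone is treated. On every network, and without Dobrushin's condition, exact welfare is then supermodular in the treated set. If capacity is imposed in expectation, a single priority ranking is optimal at every capacity, and a randomized polynomial-time algorithm attains total regret at most any prescribed $\varepsilon$. The problem becomes NP-hard if risk dominance is relaxed by any fixed margin, or if capacity must hold with certainty. The proof rests on a new correlation inequality, which extends the Griffiths–Hurst–Sherman inequality from single choices to arbitrary products of choices.

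## 1 Introduction

A lender introducing microfinance to a village must decide which households to inform. An informed household becomes more likely to borrow, passes information to its friends, and may respond more strongly to what they do. The value of treating one household therefore depends on who else is treated.

Kitagawa and Wang (2023), henceforth KW, formulate this problem for agents who revise binary choices in random order. Long-run outcomes follow a Gibbs distribution whose fields and couplings both depend on the allocation. Welfare is a sum over $2^N$ outcomes and must be maximized over exponentially many allocations. KW replace welfare by its mean field approximation and maximize it greedily. Their analysis assumes Dobrushin's condition, and their regret bound may grow in proportion to $N$. They leave open what an optimal policy looks like and whether one can be computed.

We answer both questions when choices are complements and take-up is low. By low take-up we mean that, even under universal treatment, no agent would strictly prefer to adopt if each neighbor adopted with probability one half. The results are as follows.

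1. **Increasing returns.** If treatments raise the payoff coefficients supermodularly, as they do in KW's specification with nonnegative effects, exact welfare is supermodular in the treated set (Theorem 3.2).
2. **The optimal policy.** Agents then fall into priority tiers that do not depend on the budget. Under a bound on the expected number of treatments, it is optimal to fill the tiers in order and treat the marginal tier by a single coin toss (Theorem 3.3).
3. **Computation.** A rule of this form with total regret at most $\varepsilon$ can be found in time polynomial in $N$ and $1/\varepsilon$ (Theorem 3.4). If the population consists of separate villages, a deterministic allocation meets a hard capacity at an additional loss of at most half a village (Proposition 4.1).
4. **Limits.** If the low take-up condition is relaxed by any fixed margin, it is NP-hard to bring regret below a constant multiple of $N$. With a hard capacity on a general network, the problem is NP-hard even under low take-up (Theorem 3.5).

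The main difficulty comes from a distinctive feature of KW's model: treatment changes the strength of interactions. Second derivatives of welfare are third cumulants of the outcome distribution. The inequality of Griffiths, Hurst and Sherman (1970), henceforth GHS, signs the cumulant of three individual choices. Here we must sign cumulants such as that of $(Y_i,\,Y_jY_k,\,Y_lY_m)$. Theorem 3.1 shows that, under exactly the hypotheses of GHS, the third cumulant of *any* three products of choices is nonnegative. This generality also allows us to treat a class of games in which links respond to treatment, a question KW raise in their conclusion (Theorem 4.1).

### 1.1 Literature Review

Ballester, Calvó-Armengol and Zenou (2006) and Galeotti, Golub and Goyal (2020) characterize optimal interventions in games with linear best responses. Viviano (2025) learns treatment rules under spillovers from data. We follow KW in taking as given a logit model in the tradition of Blume (1993), Mele (2017) and Badev (2021).

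Work on influence maximization, beginning with Kempe, Kleinberg and Tardos (2003), mostly exploits diminishing returns. The closest result to ours is due to Bresler, Koehler and Moitra (2019). They deduce from GHS that influence in a ferromagnetic Ising model is submodular when the fields favor the promoted action, so greedy search attains the fraction $1-1/e$. When treatment leaves the couplings unchanged and welfare counts adopters, our Theorem 3.2 is the mirror image of their observation and needs only GHS. The general case needs Theorem 3.1. Chen and Mossel (2024) obtain near-optimal interventions for constant budgets, bounded degrees and high temperature, with fields of any sign. We restrict the signs but need none of those three conditions.

Lebowitz (1974) and Ellis and Monroe (1975) give short proofs of GHS. Ellis, Monroe and Newman (1976) extend it to other single-site distributions, and Bianchi, Collet and Magnanini (2022) study it in the two-star random graph model. Our induction borrows an idea from Ding, Song and Sun (2023), who write the law at one site as a mixture of a law with the field difference removed and a law with the site frozen. Their inequality has recently been extended by Abdelghani, Bauerschmidt, Bodineau and Dagallier (2026) and by Ho (2026). We apply the mixture idea to a different quantity, which compares three measures. To our knowledge, that comparison and Theorem 3.1 are new.

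The optimization tools we use are classical. The tiers are the decomposition of Fujishige (1980), applied to size constraints by Nagano, Kawahara and Aihara (2011). Our algorithm is the Frank–Wolfe method for the minimum norm base (Bach, 2013), with a rounding argument like that of Chakrabarty, Jain and Kothari (2014). We include proofs because welfare is available only through simulation.

## 2 Model

### 2.1 Setup

Let $\mathcal N=\{1,\dots,N\}$. The planner treats a set $D\subseteq\mathcal N$, and $d_i=\mathbf 1\{i\in D\}$. Agent $i$ chooses $y_i\in\{0,1\}$ and gains
$$\alpha_i(D)+\sum_{j}\beta_{ij}(D)\,y_j$$
from adopting, where $\beta_{ij}=\beta_{ji}$ and $\beta_{ii}=0$. In each period one randomly selected agent best responds subject to a logistic shock. Write $\vartheta=(\alpha,\beta)$. The stationary distribution is (Blume, 1993; KW, Section 2)
$$P_\vartheta(y)\;\propto\;\exp\Big(\sum_i\alpha_iy_i+\sum_{i<j}\beta_{ij}y_iy_j\Big).\tag{1}$$

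A set function $F$ is *supermodular* if $F(D\cup D')+F(D\cap D')\ge F(D)+F(D')$ for all $D,D'$.

**Assumption 1 (Complementarity).** Each $\alpha_i(\cdot)$ and $\beta_{ij}(\cdot)$ is nondecreasing and supermodular, and $\beta_{ij}(\cdot)\ge0$.

### 2.2 Low Take-Up

Define
$$\rho_i(\vartheta)=\alpha_i+\tfrac12\sum_j\beta_{ij},\qquad \mathcal R=\{\vartheta:\ \beta\ge0,\ \rho_i(\vartheta)\le 0\text{ for all }i\}.$$
The number $\rho_i$ is the gain from adopting when each neighbor adopts with probability one half.

**Assumption 2 (Risk Dominance of Non-Adoption).** $\rho_i(\vartheta(\mathcal N))\le0$ for all $i$.

On $\mathcal R$, every adoption probability is at most $1/2$; see (A.1) below. The converse holds when the $\rho_i$ share a sign, but not in general. Assumption 2 bounds interactions only relative to the private cost of adoption. In particular, $\mathcal R$ contains every zero-field ferromagnetic Ising model at every temperature, and hence games with many equilibria.

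**Running example: microfinance.** With adjacency matrix $G$, covariates $X_i\ge0$, symmetric weights $m_{ij}\ge0$ and scale $A_N>0$, KW specify
$$\begin{aligned}\alpha_i(D)&=\theta_0+\theta_1d_i+X_i'(\theta_2+\theta_3d_i)+A_N\theta_4\sum_jm_{ij}G_{ij}d_j,\\ \beta_{ij}(D)&=A_Nm_{ij}G_{ij}(\theta_5+\theta_6d_id_j).\end{aligned}\tag{2}$$
Assumption 1 holds under their sign restrictions $\theta_1,\theta_3,\theta_4,\theta_6\ge0$, together with $\theta_5\ge0$. Assumption 2 consists of $N$ linear inequalities in $\theta$. Observed take-up in their 43 villages lies between 8% and 45%. This motivates the assumption, but we have not checked it at their parameter estimates.

## 3 Treatment Allocation

For $A\subseteq\mathcal N$, let $y_A=\prod_{i\in A}y_i$, with $y_\emptyset=1$. Let $\mathcal P$ be the set of polynomials $\sum_Ac_Ay_A$ with $c_A\ge0$ for all $A\neq\emptyset$. Welfare is
$$W(D)=E_{\vartheta(D)}[w(Y)],$$
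where $w\in\mathcal P$ is scaled to take values in $[0,N]$. KW's criterion is $w(y)=\sum_iy_i$. Higher-order terms reward joint adoption, for instance by all members of a borrowing group.

A *lottery* is a probability distribution over allocations. For a capacity $\kappa\in[0,N]$, let
$$W^*(\kappa)=\max\big\{E[W(D)]:\ \text{lotteries with }E|D|\le\kappa\big\}.\tag{3}$$
The *regret* of a policy is $W^*(\kappa)$ minus its expected welfare. KW impose the hard capacity $|D|\le\kappa$, so $W^*(\kappa)$ is at least their optimal value.

### 3.1 Increasing Returns

Write $K(f,g,h)=E[(f-Ef)(g-Eg)(h-Eh)]$ for the third cumulant.

**Theorem 3.1 (GHS Inequality for Products).** *If $\vartheta\in\mathcal R$, then under $P_\vartheta$,*
$$K(f,g,h)\ge0\qquad\text{for all }f,g,h\in\mathcal P.$$

The proof is in Appendix A.2. The classical inequality is the case $f=y_i$, $g=y_j$, $h=y_k$.

The threshold $\rho_i\le0$ cannot be raised. An isolated agent who adopts with probability $p$ has $K(y_i,y_i,y_i)=p(1-p)(1-2p)$. Nor can $\mathcal P$ be replaced by all increasing functions, since $f=\max(y_1,y_2)$ has $K(f,f,f)<0$ for two independent fair coins.

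**Theorem 3.2 (Supermodular Welfare).** *Under Assumptions 1 and 2, $W$ is nondecreasing and supermodular.*

The proof is in Appendix A.3. Thus the gain from treating an agent can only grow when others are treated. A rule that adds one agent at a time can miss almost all of this gain.

**Example 1 (Failure of Greedy Search).** Take $n$ linked pairs with $X_i=0$ and $2n$ isolated agents with $X_i=1$. Let $w=\sum_iy_i$ and $\kappa=2n$. In (2), set $A_N=m_{ij}=1$, $\theta_0=-2$, $\theta_6=2$ and $\theta_1=\theta_3=\xi\in(0,1]$, with the other parameters zero. Our assumptions and those of KW all hold.

An isolated agent always offers a larger gain than the first member of a pair. Greedy search therefore treats the isolated agents and gains at most $n\xi$. The mean field approximation is exact at every allocation it examines. Treating the pairs instead gains at least
$$2n\Big(\frac{2}{e^2+3}-\frac1{e^2+1}\Big)>0.14\,n.$$
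Greedy search obtains a vanishing share of the attainable gain as $\xi\to0$.

### 3.2 The Optimal Policy

Set $T_0=\emptyset$. While $T_{l-1}\neq\mathcal N$, define
$$\lambda_l=\max_{D\supsetneq T_{l-1}}\frac{W(D)-W(T_{l-1})}{|D|-|T_{l-1}|},\tag{4}$$
and let $T_l$ be a maximizer of largest size. The construction ends at some $T_m=\mathcal N$. We call $T_l\setminus T_{l-1}$ the $l$-th *tier*.

**Theorem 3.3 (Priority Rule).** *Under Assumptions 1 and 2, $\lambda_1>\dots>\lambda_m\ge0$, and the following hold.*

*(i) If $|T_{l-1}|\le\kappa\le|T_l|$, the lottery on $\{T_{l-1},T_l\}$ with expected size $\kappa$ attains $W^*(\kappa)$. In particular, $T_l$ is optimal under the hard capacity $|T_l|$.*

*(ii) Put $\lambda_0=\infty$ and $\lambda_{m+1}=0$. If each treatment costs $\lambda\in[\lambda_{l+1},\lambda_l]$, then $T_l$ maximizes $W(D)-\lambda|D|$.*

The proof is in Appendix A.4. The index $\lambda_l$ plays the role usually given to a centrality measure. It is the best average return to a group, given that the earlier tiers are treated.

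### 3.3 Implementation

We compute the ranking by repeatedly averaging marginal contributions. Given $\varepsilon\in(0,1]$, set
$$\gamma=\frac{\varepsilon^2}{32N},\qquad \zeta=\frac{\gamma}{8N^2},\qquad \omega=\frac{\gamma}{16N^2}.$$
The first time $W(D)$ is needed, we store a simulation estimate $\widehat W(D)$ of accuracy $\zeta$. For an ordering $i_1,\dots,i_N$ of the agents, let $S_k=\{i_1,\dots,i_k\}$. The *contribution vector* $q$ of the ordering has entries
$$q_{i_k}=\widehat W(S_k)-\widehat W(S_{k-1}).$$

ALGORITHM 1:

- **Step 1.** Let the score vector $s$ be the contribution vector of any ordering.
- **Step 2.** Order the agents by decreasing score, and compute the contribution vector $q$ of this ordering.
- **Step 3.** If $\langle s,s-q\rangle>\gamma$, replace $s$ by $(1-\omega)s+\omega q$ and return to Step 2.
- **Step 4.** Given $\kappa$, maximize $E[\widehat W(D)]$ over lotteries on $S_0,\dots,S_N$ with $E|D|\le\kappa$. Return a basic optimal solution of this linear program.

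Only Step 4 depends on $\kappa$.

### 3.4 Theoretical Analysis

We assume that $\vartheta(D)$ and $w(y)$ can be evaluated in polynomial time, and we count arithmetic operations as in Jerrum and Sinclair (1993).

**Theorem 3.4 (Regret Bound).** *Under Assumptions 1 and 2, Algorithm 1 can be implemented in time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$ so that, with probability at least $1-\delta$, the following hold for all $\kappa$ simultaneously.*

*(i) The output is a lottery on at most two nested allocations, with expected size at most $\kappa$ and regret at most $\varepsilon$.*

*(ii) Each allocation $S$ in its support satisfies $W(S)\ge\max_{|D|\le|S|}W(D)-\varepsilon$.*

The proof is in Appendix A.5. The bound concerns total welfare under the exact stationary distribution. We have not tried to optimize the polynomial.

**Remark 3.1.** KW bound the error of mean field welfare by $O(N^{1/2})$, using an inequality $W_1\le C\sqrt{\mathrm{KL}}$ for the Hamming–Wasserstein distance with $C$ independent of $N$. For two distinct i.i.d. Bernoulli laws, both $W_1$ and $\mathrm{KL}$ are proportional to $N$, so $C$ must grow at least like $\sqrt N$. We do not use that bound.

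The next result shows that neither Assumption 2 nor the lottery can be dropped from Theorem 3.4(i). Algorithms are understood to list the support of their output.

**Theorem 3.5 (Computational Limits).** *Consider specification (2) under Assumption 1, with $w=\sum_iy_i$ and maximum degree three.*

*(i) For every fixed rational $\eta>0$ there is $c>0$ such that it is NP-hard to find a feasible lottery with regret at most $cN$ on instances with $\max_i\rho_i(\vartheta(\mathcal N))\le\eta$.*

*(ii) There is $c'>0$ such that, even under Assumption 2, it is NP-hard to find $D$ with $|D|\le\kappa$ and $W(D)\ge\max_{|D'|\le\kappa}W(D')-c'$.*

The proof is in Appendix A.6. Its instances have treatment spillovers but no strategic interaction, so Dobrushin's condition does not remove either obstacle.

## 4 Applications

### 4.1 Hard Capacity across Villages

A tier can be large, so the two allocations in the optimal lottery can differ greatly in size. When one budget covers many villages, however, randomization can be removed at small cost.

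**Proposition 4.1 (Many Villages).** *Let Assumptions 1 and 2 hold with $w=\sum_iy_i$. Suppose the population consists of villages of at most $B$ agents, with no interactions or treatment spillovers between villages. In time polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$, one can find an allocation $D$ with $|D|\le\kappa$ that, with probability at least $1-\delta$, has regret at most $\varepsilon+B/2$.*

The proof is in Appendix B.1. The bound does not grow with the number of villages.

### 4.2 Estimated Parameters

Near a phase transition, small errors in the parameters can change welfare substantially. A strict margin in Assumption 2 rules this out. Let $\|\vartheta\|=\max_i\big(|\alpha_i|+\frac12\sum_j|\beta_{ij}|\big)$.

**Proposition 4.2 (Plug-In Regret).** *Suppose the true coefficients $\vartheta(\cdot)$ and the estimates $\hat\vartheta(\cdot)$ both satisfy Assumption 1, and both have $\rho_i\le-\eta<0$ for all $i$ at $D=\mathcal N$. If $\|\hat\vartheta(D)-\vartheta(D)\|\le r$ for all $D$, then with probability at least $1-\delta$, Algorithm 1 applied to $\hat\vartheta$ has true regret at most $\varepsilon+2Nr/\eta$.*

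The proof is in Appendix B.2. Regret per agent thus inherits the convergence rate of the estimator.

### 4.3 Networks That Respond to Treatment

Let $z\in\{0,1\}^{\mathcal E}$ record which of a finite set $\mathcal E$ of potential links are present. In the spirit of Mele (2017) and Badev (2021), suppose actions and links have a joint stationary law proportional to $e^{\Phi(y,z)}$, where
$$\Phi(y,z)=\sum_{A\subseteq\mathcal N,\ |A|\le2}\ \sum_{S\subseteq\mathcal E}\varphi_{A,S}\,y_Az_S.$$
This form allows peer effects $z_{ij}y_iy_j$, as well as rewards for reciprocity, triangles and larger subgraphs. Define $\mathcal P$ as before, now in the variables $(y,z)$. Consider three conditions.

- **(E1)** $\varphi_{A,S}\ge0$ whenever $|A|+|S|\ge2$.
- **(E2)** The coefficients of $\Phi(\cdot,\mathbf 1)$ lie in $\mathcal R$.
- **(E3)** $P(z_e=1\mid z_{-e}=\mathbf 1)\le1/2$ for every $e\in\mathcal E$.

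**Theorem 4.1 (Endogenous Networks).** *Under (E1)–(E3), $K(f,g,h)\ge0$ for all $f,g,h\in\mathcal P$.*

*Suppose further that each $\varphi_{A,S}$ is a nondecreasing supermodular function of $D$, that (E1) holds for every $D$, and that (E2) and (E3) hold at $D=\mathcal N$. Then the conclusions of Theorems 3.2 and 3.3 hold for $W(D)=E[w(Y,Z)]$ with $w\in\mathcal P$. So does that of Theorem 3.4, provided the stationary law can be sampled in polynomial time.*

The proof is in Appendix B.3. Unlike in the fixed network case, we do not supply the sampler.

## 5 Conclusion

With complementary choices and risk dominant non-adoption, treatments have increasing returns. Under a capacity in expectation, the optimal policy is a priority ranking, and it can be computed to any accuracy on any network.

Two questions about the underlying inequality remain open. We do not know whether Theorem 3.1 holds under the weaker, observable condition that every adoption probability is at most one half. We also do not know whether it holds for potentials $\sum_i\alpha_iy_i+\sum_{|A|\ge2}\beta_Ay_A$ of arbitrary degree when $\beta_A\ge0$ and $\alpha_i+\frac12\sum_{A\ni i}\beta_A\le0$.

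## Appendix A. Main Results

We use the inequality of Fortuin, Kasteleyn and Ginibre (1971) in the following form.

**FKG inequality.** *Let $P\propto e^\Phi$ on a finite binary cube, where $\Phi$ is a multilinear polynomial whose coefficients of degree at least two are nonnegative. Then any two nondecreasing functions have nonnegative covariance.*

It follows that the mean of a nondecreasing function is nondecreasing in each coefficient of $\Phi$.

### A.1 A Comparison of Three Measures

Fix a finite set $V$ and couplings $\beta\ge0$ on it, and let $b_i=\sum_{j\in V}\beta_{ij}$. Write $P_a$ for the law (1) on $\{0,1\}^V$ with field $a\in\mathbb R^V$. If $Y\sim P_a$, then $\mathbf 1-Y\sim P_{-a-b}$. By monotonicity,
$$a+a'+b\le0\quad\Longrightarrow\quad P_a(y_v=1)+P_{a'}(y_v=1)\le1\ \text{ for all }v.\tag{A.1}$$

Call a triple of fields $(a^L,a^M,a^H)$ *admissible* if
$$a^L\le a^M\le a^H\qquad\text{and}\qquad a^L+a^H+b\le0.$$
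Superscripts $L,M,H$ refer to the three corresponding laws.

Given monomials $f=y_A$ and $g=y_B$, and switches $\sigma,\tau\in\{0,1\}$, put
$$f^H=E^Hf,\qquad f^M=\sigma E^Mf,\qquad f^L=\sigma E^Lf,$$
and define $g^H,g^M,g^L$ in the same way with $\tau$. The switches allow a monomial to vanish in the two lower systems, which happens when one of its variables is frozen at zero.

**Lemma A.1.** *For every admissible triple and all $A,B,\sigma,\tau$,*
$$R:=\operatorname{Cov}^H(f,g)-\sigma\tau\operatorname{Cov}^M(f,g)+\tfrac12\big[(f^H-f^M)(g^M-g^L)+(g^H-g^M)(f^M-f^L)\big]\ge0.$$

*Proof.* Put $\bar f=(f^H+f^L)/2$ and $u_f=f^H-f^M$, and likewise for $g$. Expanding the covariances gives
$$R=E^H[fg]-\sigma\tau E^M[fg]-\bar f\,u_g-\bar g\,u_f.\tag{A.2}$$
When $a^L=a^M$ and $\sigma=\tau=1$, the lemma reads
$$\operatorname{Cov}^L(f,g)\le\operatorname{Cov}^H(f,g).\tag{A.3}$$
Let $n$ be the number of sites at which $a^M_v<a^H_v$.

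**Step 1: the case $n=0$.** Here $P^M=P^H$. The first two terms in the definition of $R$ sum to $(1-\sigma\tau)\operatorname{Cov}^H(f,g)$, which is nonnegative by FKG. Every factor in the bracket is nonnegative by monotonicity. Hence $R\ge0$.

This covers $V=\emptyset$. We now argue by induction on $|V|$ and assume the lemma on all smaller sets.

**Step 2: an interpolation.** Suppose $a^M_v<a^H_v$. Let $p^L,p^M,p^H$ be the probabilities of $y_v=1$. By monotonicity and (A.1),
$$p^L\le p^M,\qquad p^L\le1-p^H.\tag{A.4}$$
Let $\bar t=1/\max\{1-p^H,p^M\}>1$. For $0\le t<\bar t$, define
$$P^H_t=(1-t)P^H(\cdot\mid y_v=1)+tP^H,\qquad P^J_t=(1-t)P^J(\cdot\mid y_v=0)+tP^J\quad(J=L,M).$$
These are probability measures, under which $y_v=1$ has probabilities $1-t(1-p^H)$ and $tp^J$. Let $R(t)$ be (A.2) evaluated at these measures, so that $R(1)=R$. We establish three facts.

*(a) $R(0)\ge0$.* On $V\setminus\{v\}$, the three measures at $t=0$ are Gibbs laws with fields $a^L_i$, $a^M_i$ and $a^H_i+\beta_{iv}$. The row sums of the couplings become $b_i-\beta_{iv}$, so this triple is admissible. The number $R(0)$ is the quantity (A.2) for this triple, with monomials $y_{A\setminus\{v\}}$ and $y_{B\setminus\{v\}}$ and switches $\sigma\mathbf 1\{v\notin A\}$ and $\tau\mathbf 1\{v\notin B\}$. It is nonnegative by the induction hypothesis.

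*(b) There is $t^*\in(1,\bar t)$ at which the measures come from an admissible triple with $n-1$ in place of $n$. If $a^L=a^M$, this equality also holds at $t^*$.*

For $t>0$, the conditional laws given $y_v$ are unchanged. The three measures are therefore Gibbs laws in which only the field at $v$ has moved:
$$a^H_v(t)=a^H_v-\ell(t,1-p^H),\qquad a^J_v(t)=a^J_v+\ell(t,p^J)\quad(J=L,M),$$
where
$$\ell(t,p)=\log\frac{t(1-p)}{1-tp}.$$
For $t\ge1$ we have $\ell\ge0$ and
$$\partial_p\ell=\frac{t-1}{(1-p)(1-tp)}\ge0.$$
Hence (A.4) gives
$$a^L_v(t)\le a^M_v(t),\qquad a^L_v(t)+a^H_v(t)\le a^L_v+a^H_v\le-b_v.$$
The difference $a^H_v(t)-a^M_v(t)$ is continuous, is positive at $t=1$, and tends to $-\infty$ as $t\uparrow\bar t$. Take $t^*$ to be a zero of it. If $a^L=a^M$, then $P^L_t=P^M_t$ for all $t$.

*(c) $R(t)$ is concave if $\Gamma_f\ge0$ and $\Gamma_g\ge0$,* where
$$\begin{aligned}\Gamma_f&=\big(E^H[f\mid y_v=1]-E^Hf\big)-\sigma\big(E^Lf-E^L[f\mid y_v=0]\big)\\&=\frac{\operatorname{Cov}^H(f,y_v)}{p^H}-\sigma\,\frac{\operatorname{Cov}^L(f,y_v)}{1-p^L},\end{aligned}\tag{A.5}$$
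and $\Gamma_g$ is defined with $\tau$. To see this, let
$$\Xi_f=\big(E^H[f\mid y_v=1]-E^Hf\big)+\sigma\big(E^Mf-E^M[f\mid y_v=0]\big),$$
which is nonnegative by FKG, and define $\Xi_g$ likewise. Then
$$\bar f(t)=\bar f(0)-\tfrac t2\,\Gamma_f,\qquad u_f(t)=u_f(0)-t\,\Xi_f.$$
The first two terms of (A.2) are affine in $t$. Thus $R''(t)=-(\Gamma_f\Xi_g+\Gamma_g\Xi_f)$, which proves (c).

Since $0<1<t^*$, facts (a)–(c) reduce the lemma to showing that $R(t^*)\ge0$ and $\Gamma_f,\Gamma_g\ge0$. We also note a sufficient condition for the latter. Because $p^H\le1-p^L$ and the covariances in (A.5) are nonnegative,
$$\operatorname{Cov}^L(f,y_v)\le\operatorname{Cov}^H(f,y_v)\quad\Longrightarrow\quad\Gamma_f\ge0.\tag{A.6}$$

**Step 3: triples with $a^L=a^M$.** We use induction on $n$, for all monomials and switches at once. By (b), the lemma holds for the triple at $t^*$. In particular, $R(t^*)\ge0$.

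Inequality (A.3) also holds at $t^*$ for the monomials $f$ and $y_v$. By (A.6), the quantity (A.5) computed at $t^*$ is nonnegative. The first line of (A.5) shows that this quantity equals $t^*\Gamma_f$. Hence $\Gamma_f\ge0$, and likewise $\Gamma_g\ge0$. Therefore $R\ge0$.

**Step 4: general triples.** The triple $(a^L,a^L,a^H)$ is admissible. Step 3 thus gives (A.3) for the pair $P^L,P^H$ and all monomials, and (A.6) gives $\Gamma_f,\Gamma_g\ge0$. A second induction on $n$ gives $R(t^*)\ge0$. Therefore $R\ge0$. ∎

### A.2 Proof of Theorem 3.1

The cumulant is trilinear and vanishes when an argument is constant. It suffices to take $f=y_A$, $g=y_B$ and $h=y_C$ with $C\neq\emptyset$.

For $t\in\mathbb R$, let $P^t$ be the law with field $\alpha+t\mathbf 1_C$. The hypothesis $\vartheta\in\mathcal R$ says that $2\alpha+b\le0$. So for $t\ge0$, both $(P^{-t},P^0,P^t)$ and $(P^{-t},P^{-t},P^t)$ come from admissible triples. Applying (A.3) to the second gives
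$$\frac{d}{dt}\big(E^tf+E^{-t}f\big)=\sum_{v\in C}\big[\operatorname{Cov}^t(f,y_v)-\operatorname{Cov}^{-t}(f,y_v)\big]\ge0.$$
Consequently
$$0\le E^0f-E^{-t}f\le E^tf-E^0f,$$
and the same holds for $g$.

Let $F=(f-E^0f)(g-E^0g)$. Lemma A.1 for the first triple, with $\sigma=\tau=1$, now yields
$$E^0F=\operatorname{Cov}^0(f,g)\le\operatorname{Cov}^t(f,g)+(E^tf-E^0f)(E^tg-E^0g)=E^tF.$$
As $t\to\infty$, the law $P^t$ converges to $P^0(\cdot\mid y_C=1)$. Hence
$$K(f,g,y_C)=P^0(y_C=1)\,\big(E^0[F\mid y_C=1]-E^0F\big)\ge0.\qquad∎$$

### A.3 Proof of Theorem 3.2

Let $\Psi(\vartheta)=E_\vartheta[w]$. Its first partial derivatives have the form $\operatorname{Cov}(w,g)$, and its second partial derivatives have the form $K(w,g,h)$, where $g$ and $h$ are among the monomials $y_i$ and $y_iy_j$. By FKG and Theorem 3.1, all of them are nonnegative on $\mathcal R$. By Assumptions 1 and 2, $\mathcal R$ contains the box $[\vartheta(\emptyset),\vartheta(\mathcal N)]$. In particular, $W$ is nondecreasing.

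Given $D$ and $D'$, put
$$\vartheta_0=\vartheta(D\cap D'),\qquad u=\vartheta(D)-\vartheta_0,\qquad u'=\vartheta(D')-\vartheta_0.$$
Assumption 1 gives $u,u'\ge0$ and $\vartheta_0+u+u'\le\vartheta(D\cup D')$. Therefore
$$\begin{aligned}W(D\cup D')+W(D\cap D')-W(D)-W(D')&\ge\Psi(\vartheta_0+u+u')+\Psi(\vartheta_0)-\Psi(\vartheta_0+u)-\Psi(\vartheta_0+u')\\&=\int_0^1\!\!\int_0^1u^\top\nabla^2\Psi(\vartheta_0+su+tu')\,u'\,ds\,dt\ \ge\ 0.\qquad∎\end{aligned}$$

### A.4 Proof of Theorem 3.3

Monotonicity of $W$ gives $\lambda_l\ge0$. If $\lambda_{l+1}\ge\lambda_l$, then $T_{l+1}$ would be a larger maximizer in (4) than $T_l$. So the indices strictly decrease.

Write $W_\lambda(D)=W(D)-\lambda|D|$. We show by induction on $l$ that $T_{l-1}$ and $T_l$ both maximize $W_{\lambda_l}$. Put $T=T_{l-1}$.

By (4), no superset of $T$ has a larger value of $W_{\lambda_l}$ than $T$, and $T_l$ has the same value. No subset of $T$ has a larger value either. This is trivial for $l=1$. For $l>1$, it holds because $T$ maximizes $W_{\lambda_{l-1}}$ and $\lambda_l<\lambda_{l-1}$. By supermodularity, every $D$ then satisfies
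$$W_{\lambda_l}(D)\le W_{\lambda_l}(D\cup T)+W_{\lambda_l}(D\cap T)-W_{\lambda_l}(T)\le W_{\lambda_l}(T).$$
This completes the induction.

Any lottery with $E|D|\le\kappa$ has welfare at most $W_{\lambda_l}(T_l)+\lambda_l\kappa$, and the lottery in (i) attains this value.

For (ii), the inequality $W_\lambda(T_l)\ge W_\lambda(D)$ is affine in $\lambda$. It holds at both ends of the stated interval, with the infinite endpoint understood as a limit. ∎

### A.5 Proof of Theorem 3.4

Assume first that every stored estimate is within $\zeta$ of the truth. Let $V(D)=W(D)-W(\emptyset)$, and write $s(D)=\sum_{i\in D}s_i$.

**Invariants.** Let $q^\circ$ be the contribution vector of an ordering computed from the exact $W$. It is nonnegative and sums to at most $N$. For $i_k\in D$, supermodularity gives
$$q^\circ_{i_k}\ge W(D\cap S_k)-W(D\cap S_{k-1}).$$
Summing over $D$ yields $q^\circ(D)\ge V(D)$. Also $\|q-q^\circ\|_1\le2N\zeta\le N$. Every score vector is a convex combination of contribution vectors, so throughout the algorithm
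$$\|s\|_1,\ \|q\|_1\le2N,\qquad s(\mathcal N)=q(\mathcal N),\qquad s(D)\ge V(D)-2N\zeta\ \text{ for all }D.\tag{A.7}$$

**Termination.** Each update lowers $\|s\|_2^2$ by at least $2\omega\gamma-16N^2\omega^2=\gamma^2/(16N^2)$. Since $\|s\|_2^2\le4N^2$, there are at most $64N^4/\gamma^2$ updates.

**Quality of the final ordering.** Let $e_k=s(S_k)-q(S_k)$. We have $|q(S_k)-V(S_k)|\le2\zeta$. By (A.7), $e_k\ge-4N\zeta$ and $e_0=e_N=0$.

Let $k(\lambda)=|\{i:s_i>\lambda\}|$. Summation by parts and the stopping rule give
$$\int_{\mathbb R}e_{k(\lambda)}\,d\lambda=\sum_{k=1}^{N-1}(s_{i_k}-s_{i_{k+1}})\,e_k=\langle s,s-q\rangle\le\gamma.$$
The integrand vanishes outside an interval of length at most $2N$. Its positive part therefore has integral at most $\gamma+8N^2\zeta=2\gamma$.

Fix $\lambda\ge0$. By averaging, some $\lambda'\in[\lambda,\lambda+\varepsilon/(4N)]$ has $e_{k(\lambda')}\le8N\gamma/\varepsilon=\varepsilon/4$. Put $k=k(\lambda')$. For every $D$,
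$$\begin{aligned}V(D)-\lambda|D|&\le\sum_i(s_i-\lambda)_++2N\zeta\\&\le s(S_k)-\lambda k+\frac\varepsilon4+2N\zeta\\&\le V(S_k)-\lambda k+\frac\varepsilon2+4N\zeta.\end{aligned}$$
Since $4N\zeta\le\varepsilon/4$, we obtain, for all $\lambda\ge0$,
$$\max_D\,[W(D)-\lambda|D|]\le\max_k\,[W(S_k)-\lambda k]+\frac{3\varepsilon}4.\tag{A.8}$$

By linear programming duality, the best feasible lottery on $S_0,\dots,S_N$ has welfare
$$\min_{\lambda\ge0}\Big\{\lambda\kappa+\max_k\,[W(S_k)-\lambda k]\Big\}.$$
By (A.8), this is at least $W^*(\kappa)-3\varepsilon/4$. Using $\widehat W$ in Step 4 loses at most $2\zeta\le\varepsilon/4$ more. The program has two constraints besides nonnegativity, so a basic solution has at most two support points. This proves (i).

By complementary slackness, each support point maximizes $\widehat W(S_k)-\lambda k$ for some $\lambda\ge0$. Together with (A.8), this proves (ii).

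**Simulation.** We use the following result of Randall and Wilson (1999), which builds on Jerrum and Sinclair (1993). A zero-field Ising model on $n$ sites with arbitrary nonnegative couplings can be sampled within total variation distance $\nu$ in time polynomial in $n$ and $1/\nu$.

In the variables $x_i=1-2y_i$, the exponent in (1) equals, up to a constant,
$$\frac14\sum_{i<j}\beta_{ij}x_ix_j-\frac12\sum_i\rho_ix_i.$$
Add a site $0$, joined to each $i$ with coupling $-\rho_i/2\ge0$. A sample from the resulting zero-field model, multiplied by $x_0$, has the required law.

Take $\nu=\zeta/(2N)$, so that the bias in the mean of $w$ is at most $\zeta/2$. Halt the algorithm if it exceeds the above bound on updates. It then queries at most $Q$ sets, with $Q$ polynomial in $N$ and $1/\varepsilon$. For each new set, average $w$ over $O(N^2\zeta^{-2}\log(2Q/\delta))$ fresh draws. By Hoeffding's inequality and a union bound, all estimates are within $\zeta$ with probability at least $1-\delta$. ∎

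### A.6 Proof of Theorem 3.5

We use two results on cubic graphs. Maximum cut is NP-hard to approximate within some constant factor (Alimonti and Kann, 2000), and minimum bisection is NP-hard (Bui, Chaudhuri, Leighton and Sipser, 1987).

Given a cubic graph on $n$ vertices, create one agent for each vertex and one for each edge. Link each edge agent to its two endpoints. Then $N=5n/2$. Let $X_i=1$ for vertex agents and $X_i=0$ for edge agents. Set
$$A_N=m_{ij}=1,\qquad\theta_1=\theta_3=\theta_5=\theta_6=0,\qquad\theta_2=-L,\qquad\kappa=n/2.$$

Let $\Lambda$ be the logistic function, and put $\phi_k=\Lambda(\theta_0+k\theta_4)$ and $\chi=\phi_1-(\phi_0+\phi_2)/2$. An edge agent with $k$ treated endpoints adopts with probability $\phi_k$. If $U$ is the set of treated vertex agents, then
$$W(D)=\frac{3n}2\phi_0+\frac32(\phi_2-\phi_0)|U|+\chi\operatorname{cut}(U)+r(D),\tag{A.9}$$
where $r(D)\in[0,ne^{\theta_0+3\theta_4-L}]$ is the expected number of adopting vertex agents.

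(i) Take $\theta_0=0$, $\theta_4=\eta/2$ and $L\ge3\eta/2$. Then every $\rho_i\le\eta$. Moreover $\chi>0$, because $\Lambda$ is strictly concave on $[0,\infty)$.

The fair lottery between the two sides of a maximum cut is feasible and has $E|U|=n/2$. Every feasible lottery has $E|U|\le n/2$. By (A.9), a feasible lottery with regret at most $cN$ thus satisfies
$$E[\operatorname{cut}(U)]\ge\operatorname{maxcut}-\frac n\chi\Big(\frac{5c}2+e^{3\eta/2-L}\Big).$$
Since $\operatorname{maxcut}\ge3n/4$, a small constant $c$ and a large constant $L$ put the best cut in the support within any prescribed factor of the maximum.

(ii) Take $\theta_0=-2$ and $\theta_4=1$, so that $\chi<0$. Choose an integer $L=O(\log n)$ with $L\ge1$ and $r(D)\le|\chi|/4$ for all $D$. Assumption 2 holds.

Let $D$ be feasible and within $c'=|\chi|/2$ of the best feasible allocation. Enlarge $U$ to size $n/2$ if necessary, which cannot lower adoption among edge agents. By (A.9), its cut exceeds the minimum bisection by at most $3/4$. Cuts are integers, so it is a minimum bisection. ∎

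## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1

Apply Theorem 3.4 with accuracy $\varepsilon/2$. This gives $S\subseteq S'$ and a probability $p$ of choosing $S'$. Welfare is additive across villages. Switching village $c$ from $S$ to $S'$ uses $n_c\ge0$ further treatments and gains some $\Delta_c$. All adoption probabilities are at most $1/2$, so $0\le\Delta_c\le B/2$.

Consider the fractional knapsack problem
$$\max\sum_cx_c\Delta_c\quad\text{subject to}\quad\sum_cx_cn_c\le\kappa-|S|,\quad0\le x_c\le1.$$
The point $x_c\equiv p$ is feasible, and its value is the lottery's gain over $W(S)$. Estimate each $\Delta_c$ within $\varepsilon/(4N)$ and solve the estimated problem, which loses at most $\varepsilon/2$. A basic solution has at most one fractional coordinate. Rounding it down loses at most $B/2$. ∎

### B.2 Proof of Proposition 4.2

We may assume $r>0$. Fix $D$, let $u=\hat\vartheta(D)-\vartheta(D)$, and let $|u|$ be its coordinatewise absolute value. Every point $\vartheta'$ on the segment from $\vartheta(D)$ to $\hat\vartheta(D)$ has $\rho_i\le-\eta$. Hence $\vartheta'+t|u|\in\mathcal R$ for $0\le t\le\eta/r$.

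By Theorem 3.1, the function $t\mapsto\Psi(\vartheta'+t|u|)$ is convex on this interval. It takes values in $[0,N]$, so its derivative at zero is at most $Nr/\eta$. Since $\nabla\Psi\ge0$,
$$|\nabla\Psi(\vartheta')\cdot u|\le\nabla\Psi(\vartheta')\cdot|u|\le Nr/\eta.$$
True and estimated welfare therefore differ by at most $Nr/\eta$ at every allocation. The claim follows from Theorem 3.4. ∎

### B.3 Proof of Theorem 4.1

Conditions (E2) and (E3) are preserved when coefficients are lowered subject to (E1). This is immediate for (E2). For (E3), it follows from FKG applied to the conditional law given $z_{-e}=\mathbf 1$.

We prove the inequality by induction on $|\mathcal E|$. The case $\mathcal E=\emptyset$ is Theorem 3.1. Otherwise, fix $e\in\mathcal E$. For $t\in[0,1]$, obtain $\Phi_t,f_t,g_t,h_t$ by substituting $z_e=t$ in the multilinear polynomials. Let $E_t$, $\operatorname{Cov}_t$ and $K_t$ refer to the law proportional to $e^{\Phi_t}$.

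The potential $\Phi_1$ satisfies (E1)–(E3). So does every $\Phi_t$, since it satisfies (E1) and its nonconstant coefficients are no larger than those of $\Phi_1$. The differences $\Phi_1-\Phi_0$, $f_1-f_0$ and $g_1-g_0$ belong to $\mathcal P$. By the induction hypothesis and FKG,
$$\frac d{dt}\operatorname{Cov}_t(f_t,g_t)=K_t(f_t,g_t,\Phi_1-\Phi_0)+\operatorname{Cov}_t(f_1-f_0,g_t)+\operatorname{Cov}_t(f_t,g_1-g_0)\ge0.$$
Hence $Q_{fg}:=\operatorname{Cov}_1(f_1,g_1)-\operatorname{Cov}_0(f_0,g_0)\ge0$, and likewise for the other two pairs.

FKG also gives $\Delta_f:=E_1f_1-E_0f_0\ge0$, and the same for $g$ and $h$. Together with (E3), it gives $p:=P(z_e=1)\le1/2$. Conditioning on $z_e$,
$$\begin{aligned}K(f,g,h)={}&pK_1(f_1,g_1,h_1)+(1-p)K_0(f_0,g_0,h_0)\\&+p(1-p)\big[\Delta_fQ_{gh}+\Delta_gQ_{fh}+\Delta_hQ_{fg}+(1-2p)\Delta_f\Delta_g\Delta_h\big].\end{aligned}$$
Every term is nonnegative, which completes the induction.

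For the second part, (E1)–(E3) hold on the whole box of coefficients between $D=\emptyset$ and $D=\mathcal N$. The proof in Appendix A.3 therefore applies with $\varphi$ in place of $\vartheta$. Appendices A.4 and A.5 use only monotonicity, supermodularity, the bound $0\le w\le N$ and access to samples. ∎
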